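# AN EXACT CRITERION FOR THE EXISTENCE OF LOCALLY STABLE RUNGE–KUTTA METHODS ON LIE GROUPS AND RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method on a Lie group is used to solve the equations of implicit integrators. In Euclidean space, such integrators can be stable for all nonexpansive vector fields, however stiff. We determine when this remains possible. We admit every smooth one-step method that agrees to first order with an irreducible Runge–Kutta scheme, with no invariance assumption, and we require stability only for steps of short displacement (local stability). A connected Riemannian manifold of dimension at least two carries a locally stable method if and only if its curvature is constant or an explicit linear differential inequality has a solution. For a compact manifold, this means that the sectional curvature is constant or nonpositive. For a left-invariant metric on a unimodular Lie group, it means that the metric is flat or is a bi-invariant metric on $SU(2)$ or $SO(3)$. Thus no left-invariant metric on a non-abelian nilpotent group admits such a method. In the standard three-dimensional Heisenberg group, an open ball carries one exactly when its radius is at most $\pi$.

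**Keywords.** B-stability; Conjugate point; Implicit method; Nilpotent Lie group; Nonexpansive vector field.

## 1. Introduction

Owren and Welfert [1] developed Newton's method for mappings from a Lie group to its Lie algebra in order to solve the equations of implicit integrators. Their model was the implicit Lie–Euler method
$$x^+=x\exp\big(hF(x^+)\big).\tag{1.1}$$
Convergence balls for the Newton iteration were later obtained on general Lie groups [2], on the Heisenberg group [3] and, by Dali and Guediri [4], on simply connected two-step nilpotent groups.

Implicit equations are worth solving because of stability. In Euclidean space, the implicit Euler method does not increase distances when the flow does not, whatever the step size. This is Butcher's B-stability [5]. For irreducible Runge–Kutta methods it is characterized by the algebraic condition of Burrage, Butcher and Crouzeix; see [6, Section IV.12] and [7]. Arnold, Celledoni, Çokaj, Owren and Tumiotto [8] proved that the geodesic implicit Euler method is B-stable in nonpositive curvature; see [9] for the corresponding property of resolvents. They also observed numerically that it fails on $S^2$, and they left open the study of other integrators and of spaces such as $SO(d)$, $SE(d)$, $TS^2$ and their products. Conditional stability of the explicit Euler method is treated in [10].

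The groups of [4] appear to be the most favourable non-abelian case. There
$$\log(x\exp tV)=\log x+t\big(V+\tfrac12[\log x,V]\big)$$
is affine in $t$, so both (1.1) and Newton's iteration become the classical ones in exponential coordinates. However, the left-invariant distance $\rho(x,y)$ differs in general from $\|\log(x^{-1}y)\|$, with which it is identified in [4, Section 3]. In the Heisenberg group, for instance, the centre contains conjugate points and eventually stops minimizing length. The convergence estimates of [4] are stated in terms of the logarithm and do not depend on this identification. For stability, the conjugate points turn out to be decisive.

In this paper we decide which spaces carry a stable implicit method. The methods considered are all smooth realizations of irreducible Runge–Kutta tableaux (Definition 2.1). Local stability (Definition 2.2) asks that short steps amplify distances by at most a fixed factor, uniformly in the number of steps and in the nonexpansive vector field, which may change from step to step. For connected manifolds of dimension at least two, we prove the following.

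- A locally stable method exists if and only if the curvature is constant or condition (C) of Section 3 holds. The factor can then be taken equal to $1$ (Theorem 3.2).
- On a manifold with conjugate points, one exists only if the curvature is constant. This excludes $SE(3)$, $SO(4)$, $S^2\times S^2$ and $TS^2$ for every complete metric (Corollary 4.1).
- On a compact manifold, one exists if and only if the sectional curvature is constant or nonpositive (Theorem 4.1).
- On a unimodular Lie group with a left-invariant metric, one exists if and only if the metric is flat or is a bi-invariant metric on $SU(2)$ or $SO(3)$ (Theorem 4.2).

These obstructions are global, since every sufficiently small ball carries a locally stable method. For the Heisenberg group we find the largest such ball (Corollary 4.3). Multistep methods and methods that use derivatives of the vector field are not considered.

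Section 2 contains the definitions and a second-order expansion. The criterion is proved in Section 3 and applied in Section 4.

## 2. Preliminaries

Throughout, $M$ is a connected smooth Riemannian manifold without boundary, of dimension $n\ge2$. We write $\rho$ for its distance, $\nabla$ for its Levi-Civita connection and $\operatorname{Exp}$ for its exponential map. Put $R(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$ and
$$\mathcal R_v(a,b)=\langle R(v,a)b,v\rangle .$$
This form is symmetric in $a,b$, and $\mathcal R_v(k,k)$ is the sectional curvature when $v,k$ are orthonormal. Standard Riemannian facts are used as in [11].

A smooth vector field $X$ on an open set $U$ is *nonexpansive* if $\langle\nabla_vX,v\rangle\le0$ for all $v\in TU$. By the first variation formula, its flow does not increase distances within a convex ball contained in $U$.

A *tableau* is a pair $A=(a_{ij})\in\mathbb R^{s\times s}$, $b\in\mathbb R^s$ with $\sum b_i=1$. Its stability matrix $m$ has the entries
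$$m_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j .$$
We call the tableau *irreducible* if the open cone
$$\mathcal C=\big\{\eta\in\mathbb R^s:\ b^T\eta\ne0,\quad(\eta_i-\eta_j)\big((A\eta)_i-(A\eta)_j\big)<0\ \text{ for } i\ne j\big\}$$
is nonempty. If the nodes $c=A\mathbf 1$ are distinct, then $\mathbf 1-\tau c\in\mathcal C$ for small $\tau>0$. More generally, $\mathcal C\neq\emptyset$ for every S-irreducible tableau, that is, every tableau without redundant copies of stages; see [7] and [6, Section IV.12].

**Definition 2.1.** Let $\mathcal U$ be a neighbourhood of the zero section in the bundle of points $z=(x,\kappa)$ with $\kappa=(\kappa_1,\dots,\kappa_s)\in(T_xM)^s$. A *method* consists of smooth maps $\Phi,Y_1,\dots,Y_s:\mathcal U\to M$ and smoothly varying vectors $K_i(z)\in T_{Y_i(z)}M$ such that, in local coordinates,
$$Y_i=x+(A\kappa)_i+O(|\kappa|^2),\qquad K_i=\kappa_i+O(|\kappa|^2),\qquad\Phi=x+b^T\kappa+O(|\kappa|^2)\tag{2.1}$$
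for a fixed irreducible tableau $(A,b)$. A *step* for the field $X$ with step size $h>0$ is a solution $z$ of
$$K_i(z)=hX(Y_i(z)),\qquad i=1,\dots,s.\tag{2.2}$$
It leads from $x$ to $\Phi(z)$.

The remainders in (2.1) are arbitrary. For irreducible tableaux, the definition therefore includes (1.1), the Munthe-Kaas and Crouch–Grossman methods on Lie groups [12], the geodesic methods of [8], and their variants based on smooth retractions. System (2.2) is the equation to which Newton's method is applied. We consider its exact solutions and make no claim about its solvability for large $h$.

**Definition 2.2.** A method is *locally stable* if, for every open set $U$ and every $p\in U$, there are a neighbourhood $\mathcal W$ of $(p,0)$ and a constant $L$ with the following property. Let $x_0,\dots,x_N$ and $x'_0,\dots,x'_N$ be produced by steps in $\mathcal W$, where the two $j$-th steps use the same step size $h_j$ and the same field $X_j$, nonexpansive on $U$. Then
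$$\rho(x_N,x_N')\le L\,\rho(x_0,x_0').$$
The method is *locally B-stable* if one can always take $L=1$.

The set $\mathcal W$ limits the displacement in a step, but not the stiffness $h\|\nabla X\|$. For $L=1$, the condition concerns a single step of an autonomous field. It holds for every method that is B-stable for all pairs of steps staying in a convex set on which the field is nonexpansive. Our negative results therefore also apply to that stronger notion.

**Lemma 2.1.** *Let $V$ be a Euclidean space of dimension at least two, and let $B:V\times V\to V$ be bilinear.*

*(a) If $B(u,w)\in\mathbb Ru\cap\mathbb Rw$ for all $u,w$, then $B=0$.*

*(b) If $B$ is symmetric and $\langle B(u,w),w\rangle=0$ for all $u,w$, then $B=0$.*

*(c) If $B$ is symmetric and $\langle B(v,w),v\rangle=0$ whenever $w\perp v$, then $B(u,w)=\langle u,w\rangle E$ for some $E\in V$.*

*Proof.* In (a), $B$ vanishes on the dense set of independent pairs. In (b), the form $\langle B(u,w),y\rangle$ is symmetric in $u,w$ and skew in $w,y$, so it is zero. In (c), the vector $B(v,\cdot)^*v$ is quadratic in $v$ and parallel to $v$. By polynomial division it equals $\langle E,v\rangle v$ for some $E$. Now apply (b) to $B-\langle\cdot,\cdot\rangle E$. □

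We next put methods in a normal form. Transport each $K_i$ from $Y_i$ to $x$ along the short geodesic. By (2.1), the resulting vectors can replace $\kappa$ as parameters near the zero section. We may thus assume that $K_i$ is the parallel translate of $\kappa_i$, and that
$$Y_i=\operatorname{Exp}_x\big((A\kappa)_i+P_i(\kappa)+O(|\kappa|^3)\big),\qquad\Phi=\operatorname{Exp}_x\big(b^T\kappa+P_0(\kappa)+O(|\kappa|^3)\big),$$
where the $P_i$ are smooth fields of homogeneous quadratic maps.

Write a tangent vector to $\mathcal U$ as $\xi=(v,\omega)$, where $v$ is the derivative of $x$ and $\omega$ is the covariant derivative of $\kappa$. With $D$ denoting covariant differentiation, define
$$q_i(\xi)=\langle dY_i\,\xi,DK_i\,\xi\rangle\quad(1\le i\le s),\qquad q_0(\xi)=|d\Phi\,\xi|^2-|v|^2,\qquad Q=2\sum_{i=1}^sb_iq_i-q_0 .$$

**Lemma 2.2.** *At the point $(x,\varepsilon\kappa)$ and for $\xi=(v,\varepsilon\omega)$, we have*
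$$q_i=\varepsilon\langle v,\omega_i\rangle+O(\varepsilon^2)\quad(1\le i\le s),\qquad Q=\varepsilon^2Q_2+\varepsilon^3Q_3+O(\varepsilon^4).$$
*Here $Q_2$ and $Q_3$ are polynomials in $(\kappa,v,\omega)$, and*
$$Q_2=\sum_{i,j}m_{ij}\big(\langle\omega_i,\omega_j\rangle-\mathcal R_v(\kappa_i,\kappa_j)\big)-2\big\langle v,\,dP_0(\kappa)\omega+(\nabla_vP_0)(\kappa)\big\rangle.\tag{2.3}$$

*Proof.* Let $y$ and its covariant variation $Dy$ be $O(\varepsilon)$. The variation of $\operatorname{Exp}_x(ty)$ is a Jacobi field $J$, and in a parallel frame
$$J(1)=v+Dy-\tfrac12R(v,y)y+O(\varepsilon^3).$$
If $K$ is the parallel translate of $\varepsilon\kappa_i$ along this geodesic, commuting covariant derivatives gives, in the same frame,
$$DK=\varepsilon\omega_i+\varepsilon\int_0^1R(y,J(t))\kappa_i\,dt.\tag{2.4}$$
Hence, up to $O(\varepsilon^3)$,
$$q_i=\varepsilon\langle v,\omega_i\rangle+\varepsilon^2\big[\langle(A\omega)_i,\omega_i\rangle-\mathcal R_v((A\kappa)_i,\kappa_i)\big],$$
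$$q_0=2\varepsilon\langle v,b^T\omega\rangle+\varepsilon^2\big[|b^T\omega|^2-\mathcal R_v(b^T\kappa,b^T\kappa)+2\langle v,dP_0(\kappa)\omega+(\nabla_vP_0)(\kappa)\rangle\big].$$
These formulas give (2.3). The coefficients are polynomials by Taylor's theorem. □

## 3. Implicit Methods and Their Stability Criteria

**Definition 3.1.** The manifold $M$ satisfies *condition* (C) if there is a smooth field $T$ of symmetric bilinear maps $T_xM\times T_xM\to T_xM$ such that
$$\mathcal R_v(k,k)+\big\langle v,\,(\nabla_vT)(k,k)+2T(k,w)\big\rangle\le|w|^2\tag{C}$$
for all $x\in M$ and all $v,k,w\in T_xM$ with $w\perp v$.

The choice $T=0$ is possible exactly when the sectional curvature is nonpositive.

For $\eta\in\mathbb R^s$ and $k\in T_xM$, write $\eta k=(\eta_1k,\dots,\eta_sk)$. The first lemma constructs vector fields with prescribed stage data. This strategy comes from the Euclidean theorem of Hundsdorfer and Spijker [7].

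**Lemma 3.1.** *Let $p\in M$ and $\eta\in\mathcal C$. There are a ball $U$ about $p$ and $\delta>0$ with the following property. Let $z(\sigma)$ be a smooth curve in $\mathcal U$ such that*
$$z(0)=(x,\eta k),\quad\rho(p,x)<\delta,\quad0<|k|<\delta,\quad q_i(\dot z(0))<0\ \ (1\le i\le s).$$
*Then, for every small $\sigma>0$, the points $z(0)$ and $z(\sigma)$ are steps with $h=1$ for a common field that is nonexpansive on $U$.*

*Proof.* Call a field *strict* if $\langle\nabla_uX,u\rangle\le-c|u|^2$ on $U$ for some $c>0$. Since $\eta\in\mathcal C$, there is a smooth function $\varphi:\mathbb R\to\mathbb R$ with $\varphi((A\eta)_i)=\eta_i$ whose derivative lies between two negative constants.

In normal coordinates at $p$, write $y=x+tk+y^\perp$, with $y^\perp$ orthogonal to $k$ in the Euclidean sense. Set
$$X(y)=\varphi(t)k-y^\perp .$$
The Euclidean derivative of $X$ is symmetric, with eigenvalues $\varphi'(t)$ and $-1$. Moreover, $X(y)=O(|k|+|y-x|)$. Thus $X$ is strict on a small ball $U$, and both $U$ and $c$ can be chosen independently of $x\in U$ and $0<|k|\le1$.

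By (2.1), the points $Y_i=Y_i(z(0))$ have mutual distances bounded below by a constant times $|k|$, and $K_i(z(0))-X(Y_i)=O(|k|^2)$. Remove these errors by bump functions with disjoint supports of radius proportional to $|k|$. The correction has $C^1$-norm $O(|k|)$. For small $\delta$, the new field $X$ is strict and has $z(0)$ as a step.

Put $v_i=dY_i\,\dot z(0)$ and $w_i=DK_i\,\dot z(0)$, so that $\langle v_i,w_i\rangle<0$. There is a linear map $J_i$ with $J_iv_i=w_i$ that is the sum of a negative multiple of the identity and a skew map. In normal coordinates $y$ centred at $Y_i$, add to $X$ the field
$$\chi(y)\big(J_i-\nabla X(Y_i)\big)y .$$
Here $0\le\chi\le1$, $\chi=1$ near $0$, $\chi=0$ for $|y|\ge\tau$, and $|y||d\chi|\le\tau$. A slowly varying function of $\log|y|$ has these properties. On the support of $\chi$, the new covariant derivative is within $O(\tau)$ of a convex combination of $J_i$ and $\nabla X(Y_i)$. For small $\tau$ we obtain a strict field with $X(Y_i)=K_i(z(0))$ and $\nabla X(Y_i)=J_i$.

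Now $K_i(z(\sigma))-X(Y_i(z(\sigma)))=O(\sigma^2)$. Since $v_i\ne0$, the distance from $Y_i(z(\sigma))$ to $Y_i$ is of order $\sigma$. A last correction by bumps of $C^1$-norm $O(\sigma)$ removes these errors without changing the values at the $Y_i$. □

**Lemma 3.2.** *Suppose that the method is locally stable, and let $p\in M$ and $\eta\in\mathcal C$. For all sufficiently small nonzero $k\in T_pM$, every tangent vector $\xi$ at $(p,\eta k)$ satisfies*
$$q_1(\xi)<0,\ \dots,\ q_s(\xi)<0\quad\Longrightarrow\quad q_0(\xi)\le0 .$$

*Proof.* Take $U,\delta$ from Lemma 3.1, and then $\mathcal W,L$ from Definition 2.2. Decrease $\delta$ so that $\mathcal W$ contains in its interior all points $(x,\eta k)$ with $x\in B=B(p,\delta)$ and $0<|k|<\delta$. Write $v\to v^+$ if $v^+=d\Phi\,\xi$ for some $\xi=(v,\omega)$ at such a point with $q_1(\xi),\dots,q_s(\xi)<0$. This relation is preserved when both vectors are multiplied by the same positive number.

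Every chain $v_0\to\dots\to v_N$ satisfies
$$|v_N|\le L|v_0|.\tag{3.1}$$
Indeed, choose curves $z_j(\sigma)$ tangent to the corresponding vectors $\xi_j$, such that $z_{j+1}(\sigma)$ has base point $\Phi(z_j(\sigma))$. Apply Lemma 3.1 and Definition 2.2, divide by $\sigma$, and let $\sigma\to0$.

We claim that, if $u_0,u_1\in TB$ and $|u_0|>|u_1|>0$, then there are chains from $u_0$ that end arbitrarily near $u_1$. Since $n\ge2$, we can join $u_0$ to $u_1$ by a curve $u(t)$ in $TB$ with a regular base curve and with $\frac{d}{dt}|u|<0$. This curve is embedded, so it is an integral curve of a smooth vector field on a neighbourhood in $TB$. Near the curve, the horizontal and vertical parts $k(u),w(u)$ of that field satisfy $k(u)\ne0$ and $\langle u,w(u)\rangle<0$. Take
$$\kappa=\frac{\varepsilon}{b^T\eta}\,\eta k(u),\qquad\omega_i=\varepsilon w(u).$$
By Lemma 2.2, this gives $u\to u^+$ for small $\varepsilon>0$. The map $u\mapsto u^+$ differs from the time-$\varepsilon$ flow of the field by $O(\varepsilon^2)$. Iterating it $N$ times with $\varepsilon=1/N$ proves the claim.

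Suppose now that the implication fails for a vector $k$ with $|k|<\delta$ and $\Phi(p,\eta k)\in B$. Then $v\to v^+$ with $|v^+|>|v|$. After perturbing $\xi$, we may assume that $v\neq0$. Choose $\lambda>1$ with $|v^+|>\lambda|v|$. By continuity, $v$ has a neighbourhood $O\subset TB$, on which $|u|\ge|v|/2$, such that each $u\in O$ has a successor $u^+\in TB$ with $|u^+|>\lambda|v|$. By the claim, a chain leads from each point of $O$ into $\lambda O$. Hence chains lead from $v$ into $\lambda^jO$ for every $j$, which contradicts (3.1). □

**Lemma 3.3.** *Suppose that the method is locally stable. Let $v\ne0$ and $\omega_i\perp v$ for all $i$.*

*(a) We have $Q_2(\eta k,v,\omega)\ge0$ for all $\eta\in\mathcal C$ and all $k$.*

*(b) If $Q_2$ vanishes identically, then $Q_3(\eta k,v,\omega)=0$ for all $\eta\in\mathbb R^s$ and all $k$.*

*Proof.* Let $\eta\in\mathcal C$ and $k\ne0$. In Lemma 2.2, take $\kappa=\eta k$ and replace $\omega_i$ by $\omega_i+\lambda_iv$. The function $q_i/\varepsilon$ is smooth in $(\varepsilon,\lambda)$ and equals $\lambda_i|v|^2$ at $\varepsilon=0$. By the implicit function theorem, there is $\lambda(\varepsilon)=O(\varepsilon)$ for which $q_i=-\varepsilon^4$ for $1\le i\le s$.

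Lemma 3.2 gives $q_0\le0$, so $Q\ge-2\varepsilon^4$ for small $\varepsilon$ of either sign. Dividing by $\varepsilon^2$ proves (a). If $Q_2\equiv0$, dividing by $|\varepsilon|^3$ and using both signs gives $Q_3=0$. This polynomial identity extends from the open set $\mathcal C$ to $\mathbb R^s$. The case $k=0$ follows by continuity. □

We can now prove the necessary conditions.

**Theorem 3.1.** *Let $M$ carry a locally stable method with stability matrix $m$. Then $m$ is positive semidefinite. Moreover:*

*(a) if $m\ne0$, then $M$ satisfies condition (C);*

*(b) if $m=0$, then $M$ has constant curvature.*

*Proof.* In Lemma 3.3(a), take $k=0$ and $\omega=\zeta w$, with $\zeta\in\mathbb R^s$ and $0\neq w\perp v$. This gives $\zeta^Tm\zeta\ge0$.

(a) Since $\mathcal C$ is an open cone, it contains a vector $\eta$ with $\eta^Tm\eta=1$. Define $T$ by $T(k,k)=2P_0(\eta k)$. By (2.3), the inequality $Q_2(\eta k,v,\eta w)\ge0$ is exactly (C).

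(b) By (2.3) and Lemma 3.3(a), the linear function $\omega\mapsto\langle v,dP_0(\kappa)\omega\rangle$ is bounded above on $(v^\perp)^s$ when $\kappa=\eta k$ and $\eta\in\mathcal C$. It therefore vanishes there. These $\kappa$ span $(T_xM)^s$, so the same holds for every $\kappa$.

Let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$. We have shown that $dP_0(e_ju)(e_iw)\in\mathbb Rw$. By symmetry, this vector also lies in $\mathbb Ru$. Lemma 2.1(a) gives $P_0=0$ at every point. Thus $Q_2\equiv0$, and Lemma 3.3(b) applies.

Choose $j$ with $b_j\ne0$. Since $m_{jj}=0$, we have $a_{jj}=b_j/2$. Restrict to $\kappa=e_jk/b_j$ and $\omega=e_jw/b_j$. Then $K_i$ and $q_i$ vanish for all stages $i\ne j$. The vector $b_jK_j$ is the parallel translate of $k$, and
$$Y_j=\operatorname{Exp}_x\big(\tfrac12k+P(k)+O(|k|^3)\big),\qquad\Phi=\operatorname{Exp}_x\big(k+S(k)+O(|k|^4)\big),$$
with $P$ quadratic and $S$ cubic.

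To compute $Q_3$, first omit $P$, $S$ and the remainders. Let $J$ be the Jacobi field along $c(t)=\operatorname{Exp}_x(t\varepsilon k)$ with $J(0)=v$ and $J'(0)=\varepsilon w$, and put $\phi=|J|^2$. Then
$$Q=\phi'(\tfrac12)-\phi(1)+\phi(0)=-\tfrac1{24}\phi'''(0)+O(\varepsilon^4).$$
Differentiating $\phi''=2|J'|^2-2\langle R(J,\dot c)\dot c,J\rangle$ gives
$$\phi'''(0)=-\varepsilon^3\big[8\langle R(w,k)k,v\rangle+2\langle(\nabla_kR)(v,k)k,v\rangle\big].$$

Now restore the omitted terms. The term $P$ changes $dY_j\,\xi$ by $\varepsilon^2(dP(k)w+(\nabla_vP)(k))+O(\varepsilon^3)$. By (2.4), it changes $b_jDK_j\,\xi$ by $\varepsilon^3R(P(k),v)k+O(\varepsilon^4)$. The term $S$ changes $d\Phi\,\xi$ by $\varepsilon^3(dS(k)w+(\nabla_vS)(k))+O(\varepsilon^4)$. The remainders contribute $O(\varepsilon^4)$ to $Q$. Hence, for $w\perp v$,
$$\begin{aligned}0=Q_3={}&\tfrac13\langle R(w,k)k,v\rangle+\tfrac1{12}\langle(\nabla_kR)(v,k)k,v\rangle-2\langle v,dS(k)w+(\nabla_vS)(k)\rangle\\&+2\langle dP(k)w+(\nabla_vP)(k),w\rangle-2\mathcal R_v(P(k),k).\end{aligned}\tag{3.2}$$

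We separate (3.2) according to the degree in $w$. The quadratic part gives $\langle dP(k)w,w\rangle=0$. By Lemma 2.1(b), $P=0$ at every point.

The linear part now says that $6\,dS(k)w-R(w,k)k$ is parallel to $w$ for every $w$. Therefore
$$6\,dS(k)w=R(w,k)k+\mu(k,k)w$$
for a symmetric bilinear form $\mu$. Taking $w=k$ gives $18S(k)=\mu(k,k)k$. Substituting this back, we obtain
$$R(w,k)k=\tfrac23\big(\mu(k,w)k-\mu(k,k)w\big).$$
The left side is orthogonal to $k$, so $\mu(k,w)=0$ whenever $w\perp k$. Thus $\mu=-\frac32\nu\langle\cdot,\cdot\rangle$ for a smooth function $\nu$. All sectional curvatures at $x$ equal $\nu(x)$, and $S(k)=-\frac1{12}\nu|k|^2k$.

Finally, put $w=0$ and $v=k$ in (3.2). This gives $d\nu(k)|k|^4=0$, so $\nu$ is constant. □

Both conditions are also sufficient, which yields our main result.

**Theorem 3.2.** *For a connected Riemannian manifold $M$ of dimension at least two, the following are equivalent:*

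*(i) $M$ carries a locally stable method;*

*(ii) $M$ carries a locally B-stable method;*

*(iii) $M$ has constant curvature or satisfies condition (C).*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Theorem 3.1.

*Suppose that (C) holds.* Let $c$ solve
$$D_t\dot c=-T(\dot c,\dot c),\qquad c(0)=x,\quad\dot c(0)=\kappa,$$
and put $Y_1=\Phi=c(1)$ and $K_1=\dot c(1)$. This is the implicit Euler method of the connection $\nabla+T$.

Consider two steps for a field $X$ that is nonexpansive on $U$. If $\mathcal W$ is small, their curves $c_1,c_2$ lie in a strongly convex ball contained in $U$. Put $\psi(t)=\rho(c_1(t),c_2(t))$. We must show that $\psi(1)\le\psi(0)$, and we may assume $\psi(1)>0$. Since $\dot c_i(1)=hX(c_i(1))$, we have $\psi'(1)\le0$.

Fix $t$ with $\psi(t)>0$. Let $v$ be the unit tangent of the geodesic from $c_1(t)$ to $c_2(t)$, and let $k$ be the Jacobi field along it with end values $\dot c_1(t)$ and $\dot c_2(t)$. Then $\nabla_vk=w+(\psi'/\psi)v$ with $w\perp v$. The second variation formula gives
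$$\psi''=\int_0^\psi\big(|w|^2-\mathcal R_v(k,k)\big)\,dr-\Big[\langle v,T(k,k)\rangle\Big]_0^\psi .$$
Write the boundary term as the integral of its derivative and apply (C). This gives
$$\psi''\ge a(t)\psi',\qquad a(t)=-\frac2\psi\int_0^\psi\langle v,T(k,v)\rangle\,dr .$$
Hence $\psi'\exp(-\int a)$ is nondecreasing wherever $\psi>0$. On the maximal subinterval of $[0,1]$ that contains $1$ and on which $\psi>0$, we get $\psi'\le0$, and so $\psi\ge\psi(1)$. That interval is therefore all of $[0,1]$, and $\psi(0)\ge\psi(1)$.

*Suppose that the curvature is constant.* If it is nonpositive, then (C) holds with $T=0$. Otherwise, after scaling, $M$ is locally isometric to the unit sphere $S^n\subset\mathbb R^{n+1}$. For $Y\in S^n$ and $K\perp Y$, put
$$x=r\big(Y-\tfrac12K\big),\qquad\Phi=r\big(Y+\tfrac12K\big),\qquad r=\big(1+\tfrac14|K|^2\big)^{-1/2}.\tag{3.3}$$
Near $K=0$, we can use $x$ and the parallel translate of $K$ to $x$ as parameters. Then (3.3) is a method with the midpoint tableau. It commutes with isometries, so it defines a method on $M$. For two steps, with $K=hX(Y)$ and $K'=hX(Y')$,
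$$\langle\Phi,\Phi'\rangle-\langle x,x'\rangle=hrr'\big(\langle X(Y),Y'\rangle+\langle Y,X(Y')\rangle\big).$$
The expression in parentheses is the derivative of $\cos\rho(Y,Y')$ along the flow of $X$. It is nonnegative when $Y,Y'$ lie in a convex ball on which $X$ is nonexpansive. Hence $\rho(\Phi,\Phi')\le\rho(x,x')$. □

**Remark 3.1.** For $T=0$, the first construction is the geodesic implicit Euler method, whose stability is proved in [8]. Method (3.3) differs by the factor $r$ from the spherical midpoint method $\Phi-x=hX(Y)$ of McLachlan, Modin and Verdier [13].

## 4. Applications

We now determine what condition (C) means in several geometric settings.

### 4.1. Conjugate points and topology

**Proposition 4.1.** *A manifold satisfying (C) has no conjugate points.*

*Proof.* Let $v$ be the unit tangent of a geodesic segment, and let $k$ be a normal field along it that vanishes at both ends. With $w=\nabla_vk$, condition (C) reads
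$$|\nabla_vk|^2-\mathcal R_v(k,k)\ge\frac d{dr}\langle v,T(k,k)\rangle .$$
Integrating, we see that the index form of every segment is nonnegative. A segment prolonged slightly beyond a conjugate point would violate this. □

**Corollary 4.1.** *If $M$ carries a locally stable method, then it has constant curvature or has no conjugate points. If $M$ is also complete, its universal cover is diffeomorphic to $S^n$ or $\mathbb R^n$. In particular, no complete metric on*
$$SO(d)\ (d\ge4),\qquad SE(d)\ (d\ge3),\qquad SO(3)^j\ \text{or}\ (S^2)^j\ (j\ge2),\qquad TS^2$$
*admits a locally stable method.*

*Proof.* The first assertion follows from Theorem 3.2 and Proposition 4.1. The second follows from the classification of space forms and the Cartan–Hadamard theorem for manifolds without conjugate points. The universal covers of the listed spaces are neither contractible nor spheres. □

### 4.2. Compact manifolds

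For $v\neq0$, let $\beta(v,k)\in v^\perp$ be the vector with $\langle\beta(v,k),w\rangle=\langle v,T(k,w)\rangle$ for all $w\perp v$. Taking $w=\beta(v,k)$ in (C) gives
$$\mathcal R_v(k,k)+\langle v,(\nabla_vT)(k,k)\rangle+|\beta(v,k)|^2\le0.\tag{4.1}$$
We integrate this inequality over unit vectors, in the manner of Hopf [14].

**Lemma 4.1.** *Let $T$ satisfy (C). Suppose that $M$ is compact, or that $M$ is a unimodular Lie group on which both the metric and $T$ are left-invariant. Then the sectional curvature is nonpositive.*

*Proof.* Let $V(x)$ be the mean of $\langle T(v,v),v\rangle v$ over the unit sphere of $T_xM$. Then $\operatorname{div}V$ is the mean of $\langle v,(\nabla_vT)(v,v)\rangle$. By (4.1) with $k=v$,
$$\langle v,(\nabla_vT)(v,v)\rangle\le-|\beta(v,v)|^2\le0.\tag{4.2}$$
In the compact case, $\int_M\operatorname{div}V=0$. In the other case, $\operatorname{div}V=0$, because left-invariant fields on a unimodular group are divergence-free. In both cases, all terms of (4.2) must vanish identically.

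Since $\beta(v,v)=0$, Lemma 2.1(c) gives $T(k,w)=\langle k,w\rangle E$ for a smooth vector field $E$. The vanishing of the left side of (4.2) then says that $\langle\nabla_vE,v\rangle=0$. Condition (C) with $w=0$ reduces to $\mathcal R_v(k,k)\le0$. □

Lemma 4.1 and Theorem 3.2 give the following classification.

**Theorem 4.1.** *A compact connected Riemannian manifold of dimension at least two carries a locally stable method if and only if its sectional curvature is constant or everywhere nonpositive.*

### 4.3. Lie groups

In the next theorem the metric is left-invariant, but the method need not be.

**Theorem 4.2.** *Let $G$ be a connected Lie group of dimension at least two with a left-invariant metric. Suppose that $G$ is unimodular or is not solvable. Then $G$ carries a locally stable method if and only if the metric is flat, or $G$ is $SU(2)$ or $SO(3)$ with a bi-invariant metric.*

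*Proof.* The listed metrics have constant curvature, so they admit such a method.

Conversely, suppose that a locally stable method exists. If the curvature is a positive constant, the universal cover of $G$ is a sphere and hence is $SU(2)$. The Ricci curvature formulas in [15, Section 4] then show that the metric is bi-invariant. In all other cases (C) holds, and we prove that the metric is flat. Since (C) lifts to coverings, we may assume that $G$ is simply connected.

*Step 1: $G$ is solvable.* We use a Busemann function, as in Croke and Schroeder [16]; see [17] for other criteria for conjugate points on Lie groups. By Proposition 4.1, $G$ is diffeomorphic to $\mathbb R^n$ and all its geodesics minimize length. In particular, $G$ has no nontrivial compact subgroup.

Suppose that its Lie algebra $\mathfrak g$ is not solvable. Then $\mathfrak g$ contains a copy of $\mathfrak{su}(2)$ or $\mathfrak{sl}(2,\mathbb R)$. This subalgebra contains an element $u\ne0$ for which $\operatorname{ad}u$ is semisimple on $\mathfrak g$, with eigenvalues in $2\pi i\mathbb Z$. Thus $z=\exp u$ is central. Also $z\ne e$, since $G$ contains no circle.

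Put $\ell=\rho(e,z)$, so that $\rho(x,zx)=\ell$ for all $x$. Let $c$ be the unit speed geodesic with $c(0)=e$ and $c(\ell)=z$. For $0<t<\ell$, the broken geodesic from $c(t)$ through $z$ to $zc(t)$ has length $\ell$. It is therefore minimizing and has no corner. Hence $zc(t)=c(t+\ell)$ for all $t$.

The function
$$H(x)=\lim_{t\to\infty}\big(t-\rho(x,c(t))\big)$$
is $1$-Lipschitz, with $H(e)=0$ and $H(zx)=H(x)+\ell$. It follows that $H(xc(t))=H(x)+t$ for all $x$ and $0\le t\le\ell$. Wherever $H$ is differentiable, its gradient is thus the left translate of $\dot c(0)$. So $H$ is smooth and $dH$ is left-invariant, which makes $H$ a homomorphism $G\to\mathbb R$. Since $u\in[\mathfrak g,\mathfrak g]$, we get $H(z)=0$. This contradicts $H(z)=\ell$.

*Step 2: $T$ can be chosen left-invariant.* By Step 1 and the hypothesis, $G$ is solvable and unimodular. Solvable groups are amenable, so the right regular representation on $L^2(G)$ has almost invariant unit vectors [18, Appendix G]. Take them with compact support, smooth them by a fixed convolution and normalize. We obtain real functions $\chi_j\in C_c^\infty(G)$ with
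$$\|\chi_j\|_2=1,\qquad\|\nabla\chi_j\|_2\to0 .$$

In a left-invariant frame, $T$ is a function from $G$ to a finite-dimensional vector space. For $v\in\mathfrak g$ we have $\nabla_vT=\partial_vT+\Gamma_vT$, where $\partial_v$ is the left-invariant derivative and $\Gamma_v$ is a constant linear map. Put $T_j=\int\chi_j^2T$. By unimodularity we may integrate by parts, and so
$$\int\chi_j^2\,\nabla_vT=\Gamma_vT_j+O\big(\|\nabla\chi_j\|_2\,\|\chi_jT\|_2\big),\qquad|T_j|\le\|\chi_jT\|_2.\tag{4.3}$$

The mean of $|\beta(v,k)|^2$ over unit vectors $v,k$ is a positive definite quadratic form in $T$. Indeed, if it vanishes, then $T(k,w)\in\mathbb Rw$ for all $k,w$, and Lemma 2.1(a) applies by symmetry. Average (4.1) over $v,k$ and integrate it against $\chi_j^2$. By (4.3), we obtain
$$\|\chi_jT\|_2^2\le C\big(1+\|\chi_jT\|_2\big)$$
with $C$ independent of $j$. Hence $\|\chi_jT\|_2$ is bounded, and a subsequence of $T_j$ converges to some $\bar T$.

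For fixed $v,k,w\in\mathfrak g$, inequality (C) is affine in $T$ and $\nabla_vT$. Integrate it against $\chi_j^2$ and pass to the limit using (4.3). This shows that the left-invariant tensor $\bar T$ satisfies (C).

*Step 3: the metric is flat.* By Lemma 4.1, the sectional curvature is nonpositive. A left-invariant metric of nonpositive sectional curvature on a unimodular group is flat, by a theorem of Azencott and Wilson; see [15, Theorem 1.6]. □

**Corollary 4.2.** *A connected non-abelian nilpotent Lie group carries no locally stable method for any left-invariant metric. In particular, (1.1) is not locally stable on such a group.*

*Proof.* Nilpotent groups are unimodular. In the non-abelian case, every left-invariant metric has Ricci curvatures of both signs [15, Theorem 2.4]. □

### 4.4. Balls and the Heisenberg group

An open ball is itself a Riemannian manifold, so Theorem 3.2 applies to it. The weight $\cos(\sqrt\Lambda\rho)$ used below is familiar from the work of Jäger and Kaul on harmonic maps [19].

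**Proposition 4.2.** *Let $M$ be complete, with sectional curvature at most $\Lambda>0$. If $r\le\pi/(2\sqrt\Lambda)$ and $r$ does not exceed the injectivity radius at $p$, then the open ball $B(p,r)$ carries a locally B-stable method.*

*Proof.* The function $\phi=\cos(\sqrt\Lambda\,\rho(p,\cdot))$ is smooth and positive on the ball. By Hessian comparison, $\nabla^2\phi(v,v)\le-\Lambda\phi|v|^2$. Hence $E=\nabla\log\phi$ satisfies
$$\langle\nabla_vE,v\rangle\le-\Lambda|v|^2-\langle E,v\rangle^2 .$$
For $T(k,w)=\langle k,w\rangle E$, the left side of (C) is therefore at most
$$-\langle E,v\rangle^2|k|^2+2\langle E,v\rangle\langle k,w\rangle\le|w|^2 .$$
Now apply Theorem 3.2. □

The bound $\pi/(2\sqrt\Lambda)$ is sharp, and it is attained by the simplest two-step group.

**Corollary 4.3.** *Let $N$ be the simply connected three-dimensional Heisenberg group, with the left-invariant metric for which a basis $E_1,E_2,E_3=[E_1,E_2]$ is orthonormal. An open ball of radius $r$ in $N$ carries a locally stable method if and only if $r\le\pi$.*

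*Proof.* The curvature operator is diagonal in this basis. The planes containing $E_3$ have curvature $\frac14$, and the plane spanned by $E_1,E_2$ has curvature $-\frac34$ [15]. Thus we may take $\Lambda=\frac14$, and the conjugate radius is at least $2\pi$.

Along a unit speed geodesic, the component $u_3$ of the left-translated velocity is constant, while $(u_1,u_2)$ rotates with angular speed $|u_3|\le1$. The projection to $N/[N,N]$ is therefore a point, a line, or a circle of period at least $2\pi$. In the first case the geodesic is a coset of the centre. Hence every geodesic loop has length at least $2\pi$. By Klingenberg's lemma, the injectivity radius is at least $\pi$, and Proposition 4.2 applies for $r\le\pi$.

If $r>\pi$, the ball contains a segment of a coset of the centre of length greater than $2\pi$. This is a geodesic along which the Jacobi operator equals $\frac14I$ on normal vectors, so it contains conjugate points. Since the curvature is not constant, Corollary 4.1 excludes a locally stable method. □
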